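# Beyond Market Size: Logarithmic Regret for Decentralized Bandits in Arbitrarily Large Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the regret of a learning agent in a sparse two-sided matching market need not grow with the size of the market. We consider markets in which every participant has at most $d$ acceptable partners and reward gaps are at least $\Delta$. First, we give an anytime decentralized protocol under which every agent has regret $O(d\log d\cdot\log T/\Delta^3)$ against the agent-optimal stable matching, for any number of agents and any preferences. Second, we prove that this is optimal even for a central planner. For $T\ge(d/\Delta)^8$, the minimax regret over markets with at most $N$ agents is
$$\Theta\Big(\frac{d}{\Delta^2}\Big(\log T+\min\Big\{\log N,\ \frac{\log d\,\log T}{\Delta}\Big\}\Big)\Big).$$
The protocol puts the *local deletion* rule of Basu, Sankararaman and Sankararaman to a new use. A deletion threshold proportional to elapsed time confines every mistake to distance $O(\log T/\Delta)$, and time spent on better arms pays for the resulting collisions. We also show that this distance is optimal, that a size-free $O(\log T)$ rate requires decentralized agents to know the gap, and that the rate becomes $\sqrt T$ if better arms earn no credit.

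## 1 Introduction

An online labor market may have millions of participants, yet each of them deals with only a few others. The theory of bandit learning in matching markets [14] does not reflect this. Its guarantees for a single agent deteriorate as the whole market grows.

In that theory, $N$ agents repeatedly apply to $K$ arms. Each arm accepts its favorite applicant, who receives a noisy reward, and the other applicants *collide* and receive nothing. Agents must learn their preferences from their rewards. Each agent's regret is measured against its partner in the agent-optimal stable matching [5]. For general markets with minimum gap $\Delta$, the known upper bounds include $O(K\log T/\Delta^2)$ [10, 20] and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ [11]. There is also a lower bound of $\Omega(N\log T/\Delta^2)$ [17], but it needs an arm that all the agents compete for. This leaves the following question.

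*If every participant has a bounded number of acceptable partners, can every agent have logarithmic regret, uniformly in the size of the market?*

The obstacle is that stable matching is not local, even at bounded degree [4, 9]. An agent that misjudges two arms displaces a second agent, which displaces a third, and so on. The number of agents whose mistakes can reach a given agent may grow exponentially with distance. For any fixed amount of exploration, a large enough market will contain such a mistake. Exploring until no agent is wrong, as in the explore-then-commit (ETC) algorithms of [14], costs a term in $\log N$.

We answer the question affirmatively by slowing mistakes down. Our tool is *local deletion*, introduced by Basu, Sankararaman and Sankararaman [1]: an agent gives up an arm only after its collisions there reach a fixed fraction of the phase length. They use the rule to break deadlocks in markets with a unique and robust stable matching. We use it to limit the speed of rejection chains in arbitrary markets.

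### 1.1 Main Contributions

**1. Size-free logarithmic regret.** Our protocol, ETC with Local Deletion (ETC-LD), gives every agent regret $O(d\log d\cdot\log T/\Delta^3)$ (Theorem 1). The agents know $d$ and $\Delta$. They do not know $N$, $K$ or $T$, and they use no identifiers or communication rounds. To our knowledge, no sublinear bound that is uniform in the market size was known.

***Algorithmic.*** An agent deletes an arm in round $t$ once it has collided there $\Delta t$ times. Thus it may collide a linear number of times. However, if the arm is better than its stable partner, the agent has been gaining at least $\Delta$ per matched round, and this gain covers the collisions.

***Theoretical.*** The analysis in [1] inducts along orders of the agents that exist only in special markets. We induct over time. Each link of a harmful rejection chain multiplies the elapsed time by at least $1/(1-\Delta)$, so only chains of length $\log T/\Delta$ matter.

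**2. A matching lower bound.** We determine the minimax regret up to an absolute constant, jointly in $d$, $\Delta$, $N$ and $T$, once $T\ge (d/\Delta)^8$ (Theorem 2). The regret grows like $\log N$ and then saturates. The saturated rate has gap dependence $\Delta^{-3}$, in place of the usual $\Delta^{-2}$.

**3. Locality, knowledge and credit.** An agent's guarantee survives arbitrary behavior beyond distance $O(\log T/\Delta)$, and this radius is optimal (Theorem 3). Without knowledge of $\Delta$, decentralized agents can attain any size-free rate that is $\omega(\log T)$, but not $O(\log T)$ (Theorem 4). If matches with better arms earn no credit, the optimal size-free rate in $T$ is $\sqrt T$ (Theorem 5).

### 1.2 Related Work

Liu, Mania and Jordan [14] introduced stable regret and analyzed ETC followed by deferred acceptance. Each phase of our protocol has that structure. They also observed that agent-optimal regret can be negative, a fact that we exploit. Decentralized algorithms followed for serial dictatorships [17, 18], for other structured markets [1, 16], and for general markets [1, 10, 11, 15, 20]. Recent work treats exact asymptotic regret frontiers [19] and unannounced arrivals and departures [3]. None of these guarantees is uniform in the market size.

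Short preference lists are a standard model of large markets [7]. When preferences are known, exact stable matchings cannot be computed locally [4, 9], whereas almost stable ones can [2, 4, 6]. Those positive results tolerate a small fraction of badly served participants. Our guarantee holds for every agent, against the exact stable matching.

Delaying propagation in order to contain faults is a known device in self-stabilizing systems [12]. Our lower bound uses the exploration externality identified in [14, 17] and the second-moment method for sparse mixtures [8]. It combines them with a price argument that bounds how long any protocol can hold back a rejection chain.

## 2 System Model

**Agents and arms.** Agent $j$ has a list $\mathcal A_j$ of acceptable arms. Each arm has a strict preference order $>_k$ over the agents that list it. In each round, every agent plays an arm on its list or abstains, and each arm is matched to the best agent playing it. Matches of $j$ with $k$ yield i.i.d. rewards in $[0,1]$ with mean $\mu_{jk}>0$, independently across pairs. An agent observes its own reward, or that it collided. Let $I_j(t)$ be the arm matched to $j$ in round $t$, with $I_j(t)=\emptyset$ if there is none, and put $\mu_{j\emptyset}=0$.

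**Sparse markets.** For $d\ge2$ and $\Delta\in(0,1)$, let $\mathcal M(d,\Delta)$ be the class of finite markets in which

- every list has at most $d$ arms, and every arm is on at most $d$ lists;
- $|\mu_{jk}-\mu_{jk'}|\ge\Delta$ for all $j$ and all distinct $k,k'\in\mathcal A_j$.

The subclass with at most $N$ agents is $\mathcal M(d,\Delta,N)$, where $N=\infty$ is allowed. Two agents are adjacent if their lists intersect. *Distance* refers to this graph.

**Stable matching.** A matching is stable if there is no agent $j$ and arm $k\in\mathcal A_j$ that prefer each other to their assignments. Being unmatched is worst for both sides. We write $k_j^*\in\mathcal A_j\cup\{\emptyset\}$ for the partner of $j$ in the agent-optimal stable matching [5].

**Protocols.** In a *decentralized* protocol, all agents run the same randomized rule. The rule sees its stated parameters, the round number, the agent's own list under private labels, and the agent's own history. In a *centralized* protocol, a planner knows everything except the reward distributions, sees all outcomes, and chooses all plays.

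**Agent-optimal regret.** As in [1, 14], the regret of agent $j$ is
$$R_j(T)=\mathbb E\sum_{t=1}^T\big(\mu_{jk_j^*}-\mu_{jI_j(t)}\big).$$
The *shortfall* $R_j^+(T)\ge R_j(T)$ is defined in the same way, with each summand replaced by its positive part.

We add two remarks on the model.

***1. Relation to the usual model.*** Complete lists correspond to $d=\max\{N,K\}$. Abstaining amounts to playing a private arm with zero reward.

***2. Conventions.*** Logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A bound is *size-free* if it holds uniformly over $\mathcal M(d,\Delta)$.

## 3 Achieving Size-Free $O(\log T)$ Regret

We first identify the agents whose mistakes can harm a given agent.

**Definition 1.** The *blocking agents* of $j$ are $\mathcal B_j=\{j':k_j^*\in\mathcal A_{j'},\ j'>_{k_j^*}j\}$, with $\mathcal B_j=\emptyset$ if $k_j^*=\emptyset$. The *influence sets* of $j$ are
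$$\mathcal N_j(0)=\{j\},\qquad \mathcal N_j(r+1)=\mathcal N_j(r)\cup\bigcup_{j'\in\mathcal N_j(r)}\mathcal B_{j'}.$$
A *growth bound* is a nondecreasing function $V$ with $|\mathcal N_j(r)|\le V(r)$ for all $j$ and $r$.

Since $|\mathcal B_j|\le d-1$, the function $V(r)=d^r$ is always a growth bound. Agents that know an upper bound $N$ on their number may use $V(r)=\min\{N,d^r\}$.

### 3.1 ETC-LD: Explore then Commit with Local Deletion

A phase is specified by its length $H$, an exploration length $\tau\ge1$, and a positive nondecreasing threshold function $\theta$. The index $t$ counts rounds from the start of the phase.

> **Algorithm 1: PHASE$(H,\tau,\theta)$, for agent $j$**
>
> 1. Discard all samples, restore all arms of $\mathcal A_j$, and set $C_{jk}=0$ for all $k$.
> 2. In each round $t\le\tau$, independently, play each arm of $\mathcal A_j$ with probability $1/(2d)$, and abstain with the remaining probability.
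> 3. Rank $\mathcal A_j$ by empirical mean, treating ties and unsampled arms arbitrarily. Keep this ranking for the rest of the phase.
> 4. In each round $t=\tau+1,\dots,H$, play the highest-ranked undeleted arm $k$, or abstain if there is none. On a collision, increase $C_{jk}$ by one, and **delete $k$ if $C_{jk}\ge\theta(t)$**.

The exploration needed to protect a phase of length $H$ will be
$$B(H)=\frac{12d}{\Delta^2}\log\Big(2dH\cdot V\big(\lceil\log H/\Delta\rceil\big)\Big).$$
This function is nondecreasing and unbounded. The full protocol doubles the exploration length from phase to phase, and runs each phase for as long as it is protected.

> **Algorithm 2: ETC-LD, with inputs $d,\Delta,V$**
>
> For $i=1,2,\dots$, run PHASE$(H_i,2^i,\theta)$, where $\theta(t)=\Delta t$ and
> $$H_i=\max\big(\{2^i\}\cup\{H\in\mathbb N:B(H)\le2^i\}\big).$$

## 4 Main Results

**Regret bounds.** Our first result is the upper bound.

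**Theorem 1.** *Suppose that a market in $\mathcal M(d,\Delta)$ has growth bound $V$ and that all agents run ETC-LD. Then for every agent $j$ and every $T\ge1$,*
$$R_j(T)\le\frac{96d}{\Delta^2}\Big(\underbrace{\log(2dT)}_{\text{own mistakes}}+\underbrace{\log V\big(\lceil\log T/\Delta\rceil\big)}_{\text{mistakes of others}}\Big).$$

For $V(r)=d^r$ and $T\ge2$, the bound is $O(d\log d\cdot\log T/\Delta^3)$. For $V(r)=\min\{N,d^r\}$ and $T\ge d$, it is $O(\Phi)$, where
$$\Phi=\frac d{\Delta^2}\Big(\log T+\min\Big\{\log N,\ \frac{\log d\,\log T}{\Delta}\Big\}\Big).$$

**Theorem 2.** *Let $d\ge3$, $\Delta\le1/8$, $2d\le N\le\infty$ and $T\ge(d/\Delta)^8$. For every centralized protocol, even one that knows $T$, some agent in some market of $\mathcal M(d,\Delta,N)$ has $R_j(T)=\Omega(\Phi)$. The market can be chosen to have Bernoulli rewards, lists of length at most three, and one preference order common to all arms.*

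We comment on these two bounds.

***1. Dependence on the market size.*** The threshold $\theta\equiv1$ gives ordinary ETC followed by deferred acceptance, for which a union bound yields $O(d\log(dNT)/\Delta^2)$. Theorem 2 shows that its $\log N$ term is necessary until $\log N$ is of order $\log d\,\log T/\Delta$. Theorem 1 shows that the regret stops growing there. Below that scale, the benefit of the slower threshold is the locality in Theorem 3.

***2. Spatial markets.*** Any bound on the sizes of balls is a growth bound. If $\log V(r)=o(r)$, as on a grid of any fixed dimension, then Theorem 1 gives $(96+o(1))\,d\log T/\Delta^2$ as $T\to\infty$, whatever the size of the market.

***3. Arms with capacities.*** Theorem 1 also holds when each arm $k$ accepts its $q_k$ best applicants. The one change in the proof is given at the end of Appendix A.

**Locality.** The guarantee of an agent needs assumptions only on its neighborhood, although its stable partner may depend on the entire market.

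**Theorem 3.** *(i) With $V(r)=d^r$, the bound of Theorem 1 on $R_j(T)$ still holds if the agents at distance more than $\lceil\log T/\Delta\rceil+1$ from $j$ have arbitrarily small gaps and play arbitrarily on their lists.*

*(ii) Let $\Delta\le1/8$ and $T\ge(3/\Delta)^8$. Suppose that a decentralized protocol has regret at most $\sqrt T$ on $\mathcal M(3,\Delta)$. Then in some market of this class, one deviating agent can inflict regret $T/4$ on an agent at distance more than $\log T/(16\Delta)$.*

**Unknown gap.** In a fixed market, logarithmic regret does not require knowing $\Delta$ [10, 20]. For size-free bounds, it does.

**Theorem 4.** *(i) Let $f\ge1$ be nondecreasing and unbounded. There is a decentralized protocol that knows none of $d,\Delta,N,T$ and has regret $O(f(T)\log T)+C(d,\Delta,f)$ on every class $\mathcal M(d,\Delta)$, for all $T\ge2$.*

*(ii) Suppose that a decentralized protocol, whose only parameter is $T$, has regret at most $C\log T$ on $\mathcal M(3,1/8)$ for all $T\ge2$. Then for every $\varepsilon>0$ there is a $\Delta>0$ such that its worst-case regret on $\mathcal M(3,\Delta)$ is at least $T^{1-\varepsilon}$ for all large $T$.*

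**Regret without credit.** The standard regret credits an agent for matches that are better than its stable partner. Theorem 1 relies on this credit, and necessarily so.

**Theorem 5.** *Let $3\le\kappa\le d$, $\Delta\le1/8$ and $T\ge(d/\Delta)^8$. Consider the markets in $\mathcal M(d,\Delta)$ with lists of length at most $\kappa$. A decentralized protocol that knows $\kappa,d,\Delta,T$ gives every agent shortfall $O(\sqrt{\kappa dT\log d}/\Delta)$. Every centralized protocol has worst-case shortfall $\Omega(\sqrt{dT\log d}/\Delta)$.*

### 4.1 Key Insights into the Proofs of Theorems 1 and 2

Complete proofs are in the appendices. Here we explain why the two bounds meet.

**Mistakes travel slowly.** Suppose that $j'$ displaces $j$ from $k_j^*$ in round $t$. By stability, $j'$ prefers its own stable arm. So either $j'$ has misranked its arms, or it has already deleted its stable arm. In the second case, it was itself displaced by about round $(1-\Delta)t$. Tracing the chain backwards, we find a misranking within $\log T/\Delta$ steps. A union bound over $d^{\log T/\Delta}$ agents therefore suffices.

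**Waiting is paid for.** An agent that holds an arm $s$ places above its stable partner gains at least $s\Delta$ per round. It has $s$ deletions ahead of it before it reaches that partner, and each round that passes raises the cost of each deletion by at most $\Delta$. The gain covers the increase.

**No protocol can wait much longer.** Consider a chain of $h$ agents, each of which gains $\Delta$ per round until a legitimate rejection reaches it. To hold the rejection back, some agent on the chain must be left unmatched. Each agent can afford this only in proportion to what it has gained. Hence the whole chain can delay the rejection for roughly $e^{O(\Delta h)}$ times the regret budget.

We join about $d^h$ such chains into a tree, with $h$ of order $\log T/\Delta$. The protocol must then decide whether any leaf starts a legitimate chain. This takes order $h\log d/\Delta^2$ samples from each of about $d$ agents per leaf, and all those samples come at the expense of one other agent.

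## 5 Conclusion

In sparse matching markets, every agent can have logarithmic agent-optimal regret regardless of the size of the market. Local deletion with a threshold proportional to elapsed time achieves the optimal rate and the optimal radius of containment. Two questions remain. The bounds on the shortfall differ by the square root of the list length. Our results also assume a minimum gap throughout an agent's neighborhood, and it would be useful to find the size-free rate when rewards are drawn at random and near ties occur at a positive density.

## Appendix A: Proof of Theorem 1

### A.1 Notation and definitions

Fix one run of Algorithm 1. An agent is *correct* if its ranking in step 3 is its true ranking. Define $s_j$ so that $s_j+1$ is the first round after $\tau$ in which $j$ collides on $k_j^*$. Put $s_j=\infty$ if there is no such round. Note that $s_j\ge\tau\ge1$.

### A.2 Structural results

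**Lemma 1.** *Each agent is incorrect with probability at most $2d\exp(-\tau\Delta^2/(12d))$.*

*Proof.* Fix $j$ and $k\in\mathcal A_j$. In an exploration round, $j$ is the only agent playing $k$ with probability at least $\frac1{2d}\big(1-\frac{d-1}{2d}\big)\ge\frac1{4d}$. So the number $S$ of samples is binomial with parameters $\tau$ and $p\ge1/(4d)$. It depends only on the exploration coins.

Condition on $S$ and apply Hoeffding's inequality. The probability that the arm is unsampled, or that its empirical mean errs by at least $\Delta/2$, is at most
$$2\,\mathbb E\,e^{-S\Delta^2/2}=2\big(1-p(1-e^{-\Delta^2/2})\big)^\tau\le2e^{-3p\tau\Delta^2/8}\le2e^{-\tau\Delta^2/(12d)}.$$
Here we used $1-e^{-x}\ge3x/4$ on $[0,1/2]$. If none of its at most $d$ arms fails in this way, then $j$ is correct. ∎

The next lemma limits the speed of a harmful chain. Its first step is the stability observation of [1, Claim 1].

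**Lemma 2.** *Suppose that all agents in $\mathcal N_j(r)$ are correct. If $\theta(t)=\Delta t$, then $s_j\ge e^{\Delta r}$. If $\theta\equiv L$, then $s_j\ge rL$.*

*Proof.* We induct on $r$, for all $j$ at once. The case $r=0$ holds because $s_j\ge1$. Let $r\ge1$ and $s_j<\infty$.

In round $s_j+1$, some $j'\in\mathcal B_j$ plays $k_j^*$. This arm prefers $j'$ to its stable partner $j$. By stability, $k_{j'}^*$ is therefore an arm that $j'$ strictly prefers to $k_j^*$.

Since $j'$ is correct, it deleted $k_{j'}^*$ in some round $t\le s_j$. It thus collided on that arm at least $\theta(t)$ times in rounds $s_{j'}+1,\dots,t$, which gives
$$s_{j'}\le t-\theta(t).$$
For the two thresholds, this implies $s_{j'}\le(1-\Delta)s_j\le e^{-\Delta}s_j$ and $s_{j'}\le s_j-L$, respectively. As $\mathcal N_{j'}(r-1)\subseteq\mathcal N_j(r)$, the induction hypothesis applies to $j'$ and completes the proof. ∎

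We now show that the collisions on better arms are paid for.

**Lemma 3.** *Let $\theta(t)=\Delta t$ and $\tau\le n\le H$. If $j$ is correct and $s_j\ge n$, then*
$$\sum_{t=1}^n\big(\mu_{jk_j^*}-\mu_{jI_j(t)}\big)\le\tau+d-1.$$

*Proof.* If $k_j^*=\emptyset$, the sum is nonpositive. Otherwise, let $k_1,\dots,k_s$ be the arms that $j$ prefers to $k_j^*$, best first, and let $k_{s+1}=k_j^*$. Write $\mu_i=\mu_{jk_i}$. Then $s\le d-1$ and $s\Delta\le1-\mu_{s+1}$.

In rounds $\tau+1,\dots,n$, the agent never collides on $k_{s+1}$. So it plays only $k_1,\dots,k_{s+1}$, in this order. For $i\le s$, let $n_i$ be the number of these rounds in which it plays one of $k_1,\dots,k_i$. They are exactly the rounds $\tau+1,\dots,\tau+n_i$.

If every play were successful, the agent's gain over $k_j^*$ in rounds $\tau+1,\dots,n$ would be
$$\sum_{i=1}^s(\mu_i-\mu_{i+1})\,n_i\ge\Delta\sum_{i=1}^s n_i.$$
Each collision reduces this gain by at most one. Every collision on $k_i$, except possibly the last, leaves the counter below the threshold. That threshold is at most $\Delta(\tau+n_i)$. Hence there are at most $\Delta(\tau+n_i)+1$ collisions on $k_i$.

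The exploration rounds contribute at most $\tau\mu_{s+1}$. In total, the sum is at most
$$\tau\mu_{s+1}+\sum_{i=1}^s\big(\Delta(\tau+n_i)+1-\Delta n_i\big)=\tau(\mu_{s+1}+s\Delta)+s\le\tau+d-1.\qquad∎$$

### A.3 Proof of the main result

**Proposition 1.** *Let $\theta(t)=\Delta t$ and $n\le H$. If $n\le\tau$, the regret of any agent in the first $n$ rounds of the phase is at most $\tau$. If $B(n)\le\tau$, it is at most $\tau+d$.*

*Proof.* The first claim is immediate. For the second, assume $n>\tau$ and let $r=\lceil\log n/\Delta\rceil$. By Lemma 1, some agent of $\mathcal N_j(r)$ is incorrect with probability at most
$$2d\,V(r)\,e^{-\tau\Delta^2/(12d)}\le1/n.$$
This event contributes at most $1$ to the regret. Outside it, Lemma 2 gives $s_j\ge n$, and Lemma 3 applies. ∎

*Proof of Theorem 1.* Any initial segment of phase $i$ has regret at most $2^{i+1}$. This is clear if $H_i=2^i$. Otherwise $d\le B(n)\le B(H_i)\le2^i$ for all $1\le n\le H_i$, and Proposition 1 applies.

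Let $i^*$ be the least index with $2^{i^*}\ge B(T)$. Since $B(T)>2$, we have $2^{i^*}<2B(T)$. Also $H_{i^*}\ge T$, so no later phase begins by round $T$. Therefore
$$R_j(T)\le\sum_{i=1}^{i^*}2^{i+1}<8B(T).\qquad∎$$

**Arms with capacities.** Suppose that arm $k$ accepts its $q_k$ best applicants. Remove from $\mathcal B_j$ the agents that are stably matched to $k=k_j^*$. If $j$ collides on $k$, then $q_k$ preferred agents are playing $k$, and at most $q_k-1$ of them are its stable partners. So one of them lies in $\mathcal B_j$, and by stability it prefers its own stable arm. The proof of Lemma 2 continues as before, and the other arguments are unchanged.

## Appendix B: Proof of Theorem 2

### B.1 Notation and definitions

Fix integers $b\ge2$ and $h,g\ge0$, and reals $0<\Delta\le\eta\le1/8$. Put $M=b^h$ and $m=2^g$.

**Arms.** Take a tree of depth $h+g$ with root $o$. Nodes at depths $0,\dots,h-1$ have $b$ children, and nodes at depths $h,\dots,h+g-1$ have two. The $M$ nodes at depth $h$ are called *hubs*. The subtree of hub $\ell$ has $m$ leaves $y_{\ell,1},\dots,y_{\ell,m}$. If $g=0$, the hub is its own leaf. Every node is an arm. Each hub $\ell$ has one further arm $z_\ell$, to which we assign depth $h+g$.

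**Agents.** A market is indexed by a vector $\sigma\in\{0,1,\dots,m\}^M$, with one coordinate per hub. Rewards are Bernoulli, with the following means.

| Agent | One for each | List and means |
|---|---|---|
| tester $c_{\ell,i}$ | leaf $y_{\ell,i}$ | $y_{\ell,i}$: $\frac12$; $\ z_\ell$: $\frac12+\eta$ if $\sigma_\ell=i$, and $\frac12-\eta$ otherwise |
| collector | node $x$ of depth $h,\dots,h+g-1$ | the two children of $x$: $\frac12+2\Delta$ and $\frac12+\Delta$; $\ x$: $\frac12$ |
| relay | node $x$ of depth $1,\dots,h$ | $x$: $\frac12+\Delta$; the parent of $x$: $\frac12$ |
| bystander | hub $\ell$ | $z_\ell$: $\frac12$ |
| root agent | market | $o$: $\frac12$ |

All arms rank the agents in the order of the rows. Among collectors, and among relays, deeper nodes come first. Remaining ties are broken in a fixed way.

Lists have length at most three, and all gaps are at least $\Delta$. Every arm is on at most $\max\{b,m\}+1$ lists. There are at most $(2m+2)M$ agents.

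**The markets we compare.** From now on, $\sigma$ ranges over $\{1,\dots,m\}^M$, and $\sigma^\ell$ denotes $\sigma$ with coordinate $\ell$ set to $0$. Fix a centralized protocol and a horizon $T$. We use the following notation.

- $R\ge0$ and $R^+\ge0$ are upper bounds on the regret and on the shortfall of all agents in all the markets $\sigma$ and $\sigma^\ell$.
- $Z$ is the number of rounds in which the root agent is matched.
- $S_{\ell,i}$ is the number of matches of $c_{\ell,i}$ with $z_\ell$.
- $J_\ell$ consists of the testers, collectors and bystander of hub $\ell$, together with the $h$ relays of the nodes on the path from $\ell$ to $o$.
- $X_\ell$ consists of $z_\ell$, $\ell$, and all descendants and ancestors of $\ell$.

We have $|J_\ell|=|X_\ell|=h+2m$, and the list of every agent in $J_\ell$ lies in $X_\ell$.

### B.2 Structural results

**Lemma 4.** *In market $\sigma$, the root agent's stable partner is $o$. In market $\sigma^\ell$, the stable matching maps $J_\ell$ bijectively onto $X_\ell$, and gives each agent of $J_\ell$ its arm of mean $1/2$.*

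*Proof.* The arms share one order. So the stable matching is unique, and it is obtained by letting the agents choose their best free arm in that order.

Consider a hub $\ell$ with coordinate $i\ne0$. Tester $c_{\ell,i}$ takes $z_\ell$ and leaves $y_{\ell,i}$ free. Going upwards from that leaf, each collector finds a free child and leaves its own node free. So the hub is free when the relays begin to choose. By induction from depth $h$ upwards, a relay takes its own node whenever all hubs in that node's subtree have nonzero coordinates. In market $\sigma$, this leaves $o$ to the root agent.

In market $\sigma^\ell$, all testers of $\ell$ take their leaves, which leaves $z_\ell$ to the bystander. Every collector of $\ell$ finds both children taken and takes its own node. So $\ell$ is taken before the relays choose. Relays off the path from $\ell$ to $o$ take their own nodes, as above. Each relay on the path finds its node taken and takes the parent. ∎

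The root agent in $\sigma$, and the bystander of $\ell$ in $\sigma^\ell$, each lose $1/2$ in every round in which they are unmatched. Neither can gain. Hence
$$\mathbb E_\sigma Z\ge T-2R,\qquad\sum_{i=1}^m\mathbb E_{\sigma^\ell}S_{\ell,i}\le2R.\tag{1}$$
The same inequalities hold with $R^+$ in place of $R$.

The next lemma bounds how long the protocol can keep the rejection chain away from the root. Define
$$W^+=2(h+2m),\qquad W=W^+(1+4\Delta)^{h+g}.$$

**Lemma 5.** *We have $\mathbb E_{\sigma^\ell}Z\le WR$ and $\mathbb E_{\sigma^\ell}Z\le W^+R^+$.*

*Proof.* Give each arm $x\in X_\ell$ the price $p(x)=(1+4\Delta)^{\operatorname{depth}(x)}$, and put $p(\emptyset)=0$. We claim that in market $\sigma^\ell$, for all $j\in J_\ell$ and $k\in\mathcal A_j\cup\{\emptyset\}$,
$$2p(k_j^*)\big(\tfrac12-\mu_{jk}\big)\ge p(k_j^*)-p(k).\tag{2}$$
There are three cases.

- If $k=k_j^*$ or $k=\emptyset$, equality holds.
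- If $j$ is a tester and $k=z_\ell$, the left side is positive and the right side is zero.
- Otherwise, $k$ is a child of $k_j^*$ and $\mu_{jk}\le\frac12+2\Delta$. The left side is at least $-4\Delta\,p(k_j^*)$, which equals the right side.

Sum (2) over $j\in J_\ell$ with $k=I_j(t)$. By Lemma 4, the right side becomes the total price of the arms in $X_\ell$ that are not matched to $J_\ell$ in round $t$. This is nonnegative, and it is at least $p(o)=1$ if the root agent is matched. Summing over $t$ and taking expectations gives
$$\mathbb E_{\sigma^\ell}Z\le\sum_{j\in J_\ell}2p(k_j^*)\,R_j(T)\le WR.$$

For the second bound, suppose that the root agent holds $o$. Then the $h+2m$ agents of $J_\ell$ have only $h+2m-1$ arms left. One of them is unmatched and incurs shortfall $1/2$. Thus $\mathbb E_{\sigma^\ell}Z\le2\sum_{j\in J_\ell}R_j^+(T)\le W^+R^+$. ∎

We next show that a single zero coordinate is hard to detect. Write $\operatorname{avg}$ for the average over independent uniform choices of $\sigma$ and $\ell$.

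**Lemma 6.** *Suppose that $\operatorname{avg}\mathbb E_{\sigma^\ell}S_{\ell,\sigma_\ell}\le\nu$ and $\log(M/16)\ge144\eta^2\nu$. Then*
$$\operatorname{avg}\mathbb E_\sigma Z\le\operatorname{avg}\mathbb E_{\sigma^\ell}Z+T/4.$$

*Proof.* Draw in advance a sequence of rewards for every agent–arm pair, and let the $s$-th match of the pair read the $s$-th entry. Then $Z$ is a fixed function of these sequences and of the protocol's random seed. Let $P_\sigma$ be their joint law in market $\sigma$. The laws $P_\sigma$ and $P_{\sigma^\ell}$ differ only in the sequence of the pair $e_\ell=(c_{\ell,\sigma_\ell},z_\ell)$.

*Truncation.* Let $n=\lfloor8\nu\rfloor$. Obtain $Q_{\sigma,\ell}$ from $P_\sigma$ by giving the first $n$ entries for $e_\ell$ the mean $\frac12-\eta$. Couple $Q_{\sigma,\ell}$ and $P_{\sigma^\ell}$ so that everything agrees except the later entries for $e_\ell$. The two runs coincide unless $S_{\ell,\sigma_\ell}\ge n+1$ in the run under $P_{\sigma^\ell}$. By Markov's inequality, the average probability of this event is at most $\nu/(n+1)\le1/8$. Therefore
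$$\operatorname{avg}\mathbb E_{Q_{\sigma,\ell}}Z\le\operatorname{avg}\mathbb E_{\sigma^\ell}Z+T/8.\tag{3}$$

*Second moment.* Fix $\sigma$, and let $\Lambda_\ell=dQ_{\sigma,\ell}/dP_\sigma$. These likelihood ratios depend on disjoint sets of entries. Under $P_\sigma$ they are therefore independent, with mean $1$ and
$$\mathbb E_\sigma\Lambda_\ell^2=\Big(1+\frac{16\eta^2}{1-4\eta^2}\Big)^n\le e^{18\eta^2n}\le e^{144\eta^2\nu}\le\frac M{16}.$$
By Cauchy–Schwarz, the total variation distance between $P_\sigma$ and $\frac1M\sum_\ell Q_{\sigma,\ell}$ is
$$\frac12\,\mathbb E_\sigma\Big|\frac1M\sum_\ell\Lambda_\ell-1\Big|\le\frac12\sqrt{\frac1M\cdot\frac M{16}}=\frac18.$$
Since $0\le Z\le T$, it follows that $\mathbb E_\sigma Z\le\frac1M\sum_\ell\mathbb E_{Q_{\sigma,\ell}}Z+T/8$. Average over $\sigma$ and apply (3). ∎

**Proposition 2.** *Under the hypotheses of Lemma 6, $R\ge T/(2W)$. Moreover, if $\eta=\Delta$, then every protocol satisfies*
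$$R\ge\min\Big\{\frac T{2W},\ \frac{m\log(M/16)}{288\Delta^2}\Big\}.\tag{4}$$
*Both statements also hold with $(R^+,W^+)$ in place of $(R,W)$.*

*Proof.* By (1) and Lemmas 5 and 6, we have $T-2R\le WR+T/4$. Since $W\ge4$, this gives $R\ge\frac{3T}{4(W+2)}\ge\frac T{2W}$.

The market $\sigma^\ell$ does not depend on the uniformly distributed coordinate $\sigma_\ell$. So (1) gives $\operatorname{avg}\mathbb E_{\sigma^\ell}S_{\ell,\sigma_\ell}\le2R/m$. If $R$ is smaller than the second term in (4), then the hypotheses of Lemma 6 hold with $\nu=2R/m$, and $R\ge T/(2W)$. The proof for $(R^+,W^+)$ is identical. ∎

### B.3 Proof of the main result

Let $R$ be the protocol's worst-case regret over the markets in $\mathcal M(d,\Delta,N)$ of the kind described in Theorem 2. Since $d/\Delta\le T^{1/8}$, we have $\Phi=O(T^{3/8}\log T)=O(\sqrt T)$. So we may assume $R<\sqrt T$.

Set $\eta=\Delta$ and $b=d-1$. Let $m=2^g$ be the largest power of two not exceeding $d-1$. Then $m\ge d/2$ and $(1+4\Delta)^g\le m$. The resulting markets have degree at most $d$ and at most $2db^h$ agents. We use two values of $h$.

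**Step 1: a single hub.** Take $h=0$. This step is a change-of-measure argument of the kind used in [17]. The markets are indexed by $0,1,\dots,m$, and
$$W\le4d^2\le T^{1/4}/16.$$
By (1), some tester $i$ is matched to the extra arm at most $2R/m$ times in expectation in market $0$. Markets $0$ and $i$ differ only in the rewards of this pair.

The chain rule for relative entropy bounds the divergence between the two laws of the history by
$$D=\frac{2R}m\,\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)\le\frac{36\Delta^2R}m.$$
The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any event $E$. Combining it with Markov's inequality, Lemma 5 and (1), we get
$$\tfrac12e^{-D}\le\mathbb P_0(Z\ge T/2)+\mathbb P_i(Z<T/2)\le\frac{(2W+4)R}T\le\frac{3WR}{T}\le\tfrac12T^{-1/4}.$$
Writing $A=m/(288\Delta^2)$, we conclude that
$$R\ge2A\log T.\tag{5}$$

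**Step 2: many hubs.** Take
$$h=\Big\lfloor\min\Big\{\frac{\log T}{16\Delta},\ \frac{\log(N/(2d))}{\log b}\Big\}\Big\rfloor\ge0.$$
Then there are at most $N$ agents, and $(1+4\Delta)^h\le T^{1/4}$. Using $\frac18\log T\le T^{1/8}/e$, we obtain
$$W\le\Big(\frac{d\log T}{8\Delta}+4d^2\Big)T^{1/4}\le\Big(\frac1e+\frac1{16}\Big)\sqrt T\le\frac{\sqrt T}2.\tag{6}$$
Thus $R<\sqrt T\le T/(2W)$, and (4) gives $R\ge A\log(M/16)$.

Let $\Gamma=\min\{\log N,\ \log d\,\log T/\Delta\}$. Since $\frac12\log d\le\log b\le\log d$,
$$\log(M/16)=h\log b-\log16\ge\frac\Gamma{32}-\log(32d^2)\ge\frac\Gamma{32}-\log T.$$
So $R\ge A(\Gamma/32-\log T)$. Adding (5) yields $2R\ge A(\log T+\Gamma/32)$. As $A\ge d/(576\Delta^2)$, this proves $R=\Omega(\Phi)$. ∎

## Appendix C: Proofs of Theorems 3, 4 and 5

### C.1 Proof of Theorem 3

*(i)* Let $r=\lceil\log T/\Delta\rceil$. The proof of Theorem 1 applies Proposition 1 only with $n\le T$. It therefore uses the gap condition and steps 3 and 4 of Algorithm 1 only for agents in $\mathcal N_j(r)$. These are within distance $r$ of $j$. For such an agent, Lemma 1 needs only that it and its adjacent agents explore as prescribed. All of them are within distance $r+1$ of $j$.

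*(ii)* Use the markets of Appendix B with $b=2$, $g=0$, $\eta=\Delta$ and $h=\lfloor\log T/(16\Delta)\rfloor$. The calculation in (6), with $d=3$, gives $W\le\sqrt T/2$.

In market $\sigma=(1,\dots,1)$, let the tester of one hub $\ell$ deviate as follows. It runs the protocol, but replaces its rewards from $z_\ell$ by simulated Bernoulli rewards of mean $\frac12-\Delta$. Play is then distributed as in market $\sigma^\ell$. Lemma 5 gives $\mathbb EZ\le W\sqrt T\le T/2$.

The root agent's true stable partner is $o$, so its regret is at least $T/4$. Its distance from the tester is $h+1>\log T/(16\Delta)$. ∎

### C.2 Proof of Theorem 4

*(i)* We let the exploration grow slightly faster than logarithmically, as in the phased ETC of [1]. Put $H_i=2^{2^i}$ for $i\ge0$, and $a_i=\max\{2,\lfloor f(H_{i-1})^{1/5}\rfloor\}$ for $i\ge1$.

Phase $i\ge1$ runs Algorithm 1 for $H_i$ rounds, as if $d=a_i$, $\Delta=1/a_i$ and $V(r)=a_i^r$. It uses the threshold $\theta(t)=t/a_i$ and the exploration length
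$$\tau_i=\min\{H_i,\lceil B(H_i)\rceil\}=O(a_i^5\log H_i)=O\big(f(H_{i-1})\log H_i\big).$$

Once $a_i\ge\max\{d,1/\Delta\}$, the market lies in $\mathcal M(a_i,1/a_i)$. Proposition 1 then bounds the regret of every initial segment of the phase by $\tau_i+a_i$. The earlier phases have a total length that depends only on $d$, $\Delta$ and $f$.

If phase $i$ begins by round $T$, then $H_{i-1}\le T$. Over these phases, $f(H_{i-1})\le f(T)$ and $\sum_i\log H_i\le4\log T$. Summing proves the claim.

*(ii)* Use the markets of Appendix B with $b=2$, $g=0$, $\eta=1/8$, $\Delta\le1/8$ and $h=\lceil4+18C\log_2T\rceil$. They lie in $\mathcal M(3,\Delta)$.

Each tester is the most preferred agent at both of its arms, so it never collides. In market $\sigma^\ell$, the tester of $\ell$ therefore behaves exactly as it would alone, facing means $1/2$ and $3/8$. That one-agent market lies in $\mathcal M(3,1/8)$, and each match with $z_\ell$ costs $1/8$ there. Hence
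$$\mathbb E_{\sigma^\ell}S_{\ell,1}\le\nu:=8C\log T.$$

By the choice of $h$, we have $\log(M/16)\ge18C\log T=144\eta^2\nu$. Proposition 2 now gives $R\ge T/(2W)$, where
$$W\le2(h+2)e^{4\Delta h}\le2(h+2)\,e^{20\Delta}\,T^{104C\Delta}.$$
Choose $\Delta$ so that $104C\Delta<\varepsilon$. Then $R\ge T^{1-\varepsilon}$ for all large $T$. ∎

### C.3 Proof of Theorem 5

*Upper bound.* Run a single phase, stopped at round $T$, with the constant threshold $\theta\equiv L$ and
$$L=\Big\lceil\frac1\Delta\sqrt{\frac{dT\log d}\kappa}\Big\rceil,\qquad r=\lceil T/L\rceil,\qquad\tau=\Big\lceil\frac{12d}{\Delta^2}\log(2d^{r+1}T)\Big\rceil.$$
An agent with $k_j^*=\emptyset$ has no shortfall, so let $k_j^*\ne\emptyset$. We claim that $R_j^+(T)\le\tau+\kappa L+1$. This is immediate if $\tau\ge T$.

Otherwise, by Lemma 1, all agents in $\mathcal N_j(r)$ are correct with probability at least $1-1/T$. In that case, Lemma 2 gives $s_j\ge T$. After exploration, agent $j$ then plays only arms at least as good as $k_j^*$. It never collides on $k_j^*$, and it collides at most $L$ times on each better arm. This proves the claim.

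Since $r\le T/L+1$,
$$\tau+\kappa L+1=O\Big(\frac{\sqrt{\kappa dT\log d}}\Delta+\frac{d\log(dT)}{\Delta^2}\Big).$$
The first term dominates because $d/\Delta\le T^{1/8}$.

*Lower bound.* Choose $\eta$, $b$ and $m$ as in Section B.3, and let $h=\lceil\Delta\sqrt{T/(d\log d)}\rceil$. Then $h\ge(d/\Delta)^3\ge\max\{8,m\}$. Consequently,
$$W^+\le6h,\qquad\log(M/16)\ge\frac h2\log b\ge\frac h4\log d.$$
The shortfall version of (4) gives
$$R^+\ge\min\Big\{\frac T{12h},\ \frac{dh\log d}{2304\Delta^2}\Big\}=\Omega\Big(\frac{\sqrt{dT\log d}}\Delta\Big).\qquad∎$$
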